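# Finite size corrections for the Anderson model on regular random graphs: the loop expansion at every energy for analytic disorder

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Anderson model on a uniformly random simple regular graph with $N$ vertices and fixed degree $d\ge3$. The site energies are independent, with a positive density that is analytic in a strip and has bounded second moments there. Gaussian disorder of any strength is an example. We prove that the average density of states has a complete expansion in powers of $1/N$, pointwise in the energy and without smoothing. The coefficients are real analytic. On each bounded energy interval the remainder after $J$ terms is at most $(CJ/N)^J$, so optimal truncation leaves an error exponentially small in $N$. No energy is excluded, and in particular the expansion holds at mobility edges. The first correction is the disordered version of the loop series of Metz, Parisi and Leuzzi, and we sum it in closed form.

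## I. Introduction

The Anderson model on a random regular graph is the standard finite realization of localization on the Bethe lattice [1]. It has no boundary, almost all its neighborhoods are trees, and for large degree it is now known to have mobility edges [2,3]. The finite graph differs from the tree through its loops, whose effect is commonly computed by expanding in $1/N$ around the tree solution [4–7]. It is not evident that such an expansion describes the finite graph at a real energy. At the transition, for instance, eigenvector statistics are predicted to approach their limits only logarithmically in $N$ [8].

For the graph without disorder, Metz, Parisi and Leuzzi [9] computed the $1/N$ correction to the average spectrum with the replica method. They found a series over loop lengths which diverges on the spectrum, and they assigned it a value through the formula for a geometric series. They proposed the Anderson model as a next case and suggested a derivation by the cavity method.

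Without disorder there are rigorous results on the correction for analytic test functions [10] and, in the permutation model, on the expansion for smooth test functions [11]. With disorder, convergence of the density of states has been proved on logarithmically small intervals [12], and GOE statistics have been obtained for weak uniform disorder inside the clean band [13]. On the infinite tree, the density of states is known to be analytic for strong or nearly Cauchy disorder [14,15]. We know of no earlier proof of a finite size correction at real energies for general disorder strength.

Here we prove the expansion to all orders, at every real energy and every disorder strength, for the analytic disorder defined in section II. We also prove that the first coefficient is obtained by summing the loop series as a geometric series of operators. The singularities of the clean correction at the band edges and at the isolated eigenvalue disappear at any positive strength of this disorder.

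The proof has three ingredients. An exact cavity identity gives a closed hierarchy for the moments of a functional order parameter. A winding number argument in the space of disorder distributions shows that the linear part of this hierarchy is invertible on the real axis. Repeated use of the three circles theorem then carries bounds on moments of order proportional to $N$ from complex energies to the spectrum.

Several tools are borrowed. The supersymmetric formalism follows [14,16], and our order parameters adapt those of appendix A of [9]. Shifting the contour of the disorder integral is classical [17,18]. The reduction of the cavity equation to real random variables appears in [19,20], and we combine it with the idea behind the Earle–Hamilton theorem [21]. Deriving an expansion from a hierarchy and an a priori bound is familiar from matrix models [22].

Section II defines the ensemble and states the expansion. Section III derives the hierarchy, section IV proves its stability on the real axis, and section V completes the proof. The loop series is summed in section VI, and section VII contains final remarks. Two appendices prove the a priori bounds.

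## II. The ensemble and the expansion

Fix $d\ge3$ and put $K=d-1$. For $Nd$ even, let $A$ be the adjacency matrix of a uniformly random simple $d$-regular graph on $N$ vertices. Let $H=A+\operatorname{diag}(V_1,\dots,V_N)$, where the $V_v$ have density $p$ and are independent of each other and of $A$.

We call $p$ *admissible* if $p>0$ on $\mathbb R$ and, for some $\kappa\in(0,1]$, it extends holomorphically to the strip $|\operatorname{Im}\zeta|<2\kappa$ with
$$\sup_{|u|<2\kappa}\int(1+x^2)\,|p(x+iu)|\,dx<\infty. \tag{1}$$
Every law of finite variance becomes admissible after convolution with a Gaussian. The class is invariant under dilations, so the disorder strength is arbitrary.

For $\operatorname{Im}z>0$ write $G=(z-H)^{-1}$. The averaged resolvent and the average density of states are
$$R^{(N)}(z)=\frac1N\,\mathbb E\operatorname{Tr}G,\qquad \rho^{(N)}(\lambda)=-\frac1\pi\operatorname{Im}R^{(N)}(\lambda+i0). \tag{2}$$
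Let $R_0(z)$ be the averaged diagonal resolvent of the same model on the infinite $d$-regular tree.

**Theorem 1.** *Let $d\ge3$ and let $p$ be admissible. There is an open set $\Omega\supset\{\operatorname{Im}z\ge0\}$ to which $R_0$ and all $R^{(N)}$ continue holomorphically, and there are holomorphic functions $R_1,R_2,\dots$ on $\Omega$ with the following property. On each compact subset of $\Omega$, for some constants $C$ and $N_0$,*
$$\Big|R^{(N)}(z)-\sum_{j=0}^{J-1}\frac{R_j(z)}{N^j}\Big|\le\Big(\frac{CJ}{N}\Big)^J\qquad\text{for all }J\ge1,\ N\ge N_0. \tag{3}$$

The functions $\rho_j=-\pi^{-1}\operatorname{Im}R_j$ are therefore real analytic on $\mathbb R$. Taking $J=\lfloor N/(eC)\rfloor$ gives, on each bounded interval and for some $c>0$,
$$\rho^{(N)}(\lambda)=\sum_{j<J}\frac{\rho_j(\lambda)}{N^j}+O(e^{-cN}). \tag{4}$$

Below, $N$ is always large. The constants $C$ and $c$ may change from line to line, but they do not depend on $N$ or on the order of a moment.

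## III. The order parameter and its fluctuations around the stationary solution

### A. The stationary solution

A supervector $\Phi=(\phi,\bar\theta,\theta)$ consists of $\phi\in\mathbb R^2$ and two Grassmann variables. Put
$$\Phi\cdot\Phi'=\phi\cdot\phi'+\bar\theta\theta'+\bar\theta'\theta,\qquad U(\Phi,\Phi')=e^{-i\Phi\cdot\Phi'},\qquad U_\Phi=U(\cdot,\Phi).$$
The integral $\int f\,d\Phi$ is $-1/(2\pi)$ times the integral over $\phi$ of the coefficient of $\bar\theta\theta$. For a complex symmetric matrix $Q$ with $\operatorname{Im}Q>0$, the commuting and anticommuting determinants cancel, and
$$\int e^{\frac i2\sum Q_{vw}\Phi_v\cdot\Phi_w}\prod_vU(\Psi_v,\Phi_v)\,d\Phi_v=e^{-\frac i2\sum (Q^{-1})_{vw}\Psi_v\cdot\Psi_w}. \tag{5}$$

Write $\mathcal Uf=\int U_\Phi f(\Phi)\,d\Phi$. We identify a function $f(t)$ on $[0,\infty)$ with $f(\Phi\cdot\Phi/2)=f(t)+f'(t)\bar\theta\theta$, where $t=|\phi|^2/2$. For $f\in W^{1,1}(0,\infty)$ one has $\int f\,d\Phi=f(0)$ and
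$$\mathcal Uf(t)=-\int_0^\infty J_0(2\sqrt{ts})f'(s)\,ds,\qquad (\mathcal Uf)'(t)=-\int_0^\infty J_0(2\sqrt{ts})f(s)\,ds. \tag{6}$$
The $j$th derivative in $t$ of this Bessel kernel is bounded by $s^j$.

Let $\hat p(t)=\mathbb Ee^{-itV}$ and $h(t)=h_z(t)=e^{izt}\hat p(t)$. By (1), $\hat p$ and its first two derivatives are $O(e^{-\kappa|t|})$. We always assume $\operatorname{Im}z\ge-\kappa/4$, so that
$$\|h\|_*=\int_0^\infty(|h|+|h'|)\,e^{\kappa t/4}dt<\infty.$$

For $\operatorname{Im}z>0$, let $g$ be the diagonal resolvent at the root of the tree in which every vertex has $K$ children. Put $\psi(t)=\mathbb Ee^{-igt}$. The recursion $g=(z-V-g_1-\dots-g_K)^{-1}$ and eq. (5) give
$$\psi=\mathcal U(h\psi^K),\qquad\psi(0)=1. \tag{7}$$
In section IV we continue $\psi$ across the real axis. The definitions and the hierarchy below then apply to this continuation as well. Define
$$Mf=\mathcal U(h\psi^{K-1}f),\qquad \ell(f)=\int h\psi^Kf\,d\Phi. \tag{8}$$
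Equation (7) gives $M\psi=\psi$, $\ell M=\ell$ and $\ell(\psi)=1$.

Set $\gamma=\kappa/(8d^2)$. We use functions of $\Phi_1,\dots,\Phi_k$ whose Grassmann coefficients, multiplied by $e^{-\gamma\sum|\phi_a|^2}$, are continuous and vanish at infinity. The norm $\|\cdot\|$ is the largest supremum of these weighted coefficients, maximized also over any discrete indices.

Let $\mathcal B$ be this space for one supervector. Let $\mathcal B_0\subset\mathcal B$ consist of the functions with bounded coefficients, with the unweighted supremum norm. The operator $M$ sends the unit ball of $\mathcal B$ to functions with uniformly bounded coefficients and gradients. Hence it is compact on $\mathcal B$ and bounded from $\mathcal B$ to $\mathcal B_0$.

### B. An exact cavity identity

Attach a supervector $\Phi_v$ and a formal variable $x_v$ to each vertex. Square brackets will denote extraction of a coefficient. Define
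$$\langle F\rangle=\frac1{\mathcal Z}\,[x_1^d\cdots x_N^d]\int F\prod_{v<w}\Big(1+\frac dNx_vx_wU(\Phi_v,\Phi_w)\Big)\prod_vh(\Phi_v)\,d\Phi_v, \tag{9}$$
where $\mathcal Z$ is $(d/N)^{Nd/2}$ times the number of simple $d$-regular graphs. By (5), $\langle1\rangle=1$. For $0\le r\le d$, introduce the order parameters
$$\mu_r(\Psi)=\frac1N\sum_{v=1}^Nx_v^r\,U(\Psi,\Phi_v),\qquad y=\mu_1(0),\qquad Y_r=y^r\mu_r,\qquad q=Y_1(0)=y^2.$$
The factor $y^r$ makes $Y_r$ invariant under a simultaneous change of sign of all $x_v$.

The stationary values will be $Y_r^*=c_r\psi_r$, where
$$c_r=\frac{d!}{(d-r)!\,d^r},\qquad\psi_r=\mathcal U(h\psi^{d-r}).$$
Put $\xi=Y-Y^*$ and
$$\Gamma_k=\Big\langle\prod_{a=1}^k\xi_{r_a}(\Psi_a)\Big\rangle,\qquad m_k=\|\Gamma_k\|.$$
By (5), $\langle Y_0\rangle(t)=\mathbb Ee^{-itG_{11}}$. Thus $R^{(N)}-R_0$ is $i$ times the coefficient of $\bar\theta\theta$ in $\Gamma_1$ at $r_1=0$ and $\phi=0$. Formula (9) also provides the continuation of $R^{(N)}$ below the real axis.

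Now add a vertex $0$ to (9), keeping the factor $d/N$. Let $y^+$ and $Y^+$ be defined by sums over all $N+1$ vertices, still divided by $N$. For any polynomial $F$, the expression $(y^+)^{d+r}F(Y^+)$ is symmetric in the vertices. Its product with $\mu_r(\Psi)-x_0^rU(\Psi,\Phi_0)$ therefore contributes zero.

Write $\Phi=\Phi_0$ and substitute $x_0=yx$, so that $[x_0^d]=y^{-d}[x^d]$. The result is
$$\Big\langle\int d\Phi\,h(\Phi)\,[x^d]\;\mathcal E\,\Big(1+\frac xN\Big)^{d+r}\big(Y_r(\Psi)-x^rq^rU(\Psi,\Phi)\big)F(Y^+)\Big\rangle=0, \tag{10}$$
where
$$\mathcal E=\exp\sum_{s=1}^d\frac{(-1)^{s-1}d^s}{sN^{s-1}}\,x^sY_s(s\Phi),\qquad Y_s^+=\Big(1+\frac xN\Big)^s\Big(Y_s+\frac{x^sq^s}N\,U_\Phi\Big).$$
Up to order $x^d$, the factor $\mathcal E$ is the product of the edge factors at vertex $0$. Equation (10) is exact for simple graphs.

Multiply (10) by $d!/d^d$. At order $N^0$, the factor multiplying $F(Y)$ is
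$$Y_r\int hY_1^d\,d\Phi-c_rq^r\,\mathcal U(hY_1^{d-r}),$$
which vanishes at $Y^*$. Call its linearization $\mathcal J$. For $r\ne1$, $(\mathcal J\xi)_r$ is $\xi_r$ plus a bounded operator applied to $\xi_1$. For $r=1$,
$$(\mathcal J\xi)_1=(1-KM)\xi_1+\big(d\,\ell(\xi_1)-\xi_1(0)\big)\psi. \tag{11}$$
This last operator fixes $\psi$ and agrees with $1-KM$ modulo $\mathbb C\psi$. Hence $\mathcal J$ is invertible whenever $1-KM$ is.

Take $F=\prod_{a=2}^k\xi_{r_a}(\Psi_a)$ and expand (10) in $\xi$ and $1/N$. With $\mathcal J$ acting on the first argument, we obtain
$$\mathcal J\Gamma_k=\sum_{l=k+1}^{k+d}\mathcal A^{(0)}_{kl}\Gamma_l+\sum_{i\ge1}\frac1{N^i}\sum_{l=\max(0,k-1-i)}^{k+d}\mathcal A^{(i)}_{kl}\Gamma_l,\qquad\|\mathcal A^{(i)}_{kl}\|\le C^{i+1}k^i. \tag{12}$$
The sums are finite, and the operators are independent of $N$ and holomorphic in $z$.

To check the ranges, observe that every power of $Y$ beyond the $k$ explicit ones comes with a power of $x$. Thus $l\le k+d$. A term of order $N^{-i}$ uses $Y^+-Y$ in at most $i$ of the $k-1$ factors of $F$. Thus $l\ge k-1-i$, and there are at most $C^{i+1}k^i$ such terms.

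Each term is obtained from $\Gamma_l$ by setting at most $d$ arguments equal to $0$ or to multiples $s\Phi$, multiplying by $O(i+1)$ bounded functions, and integrating against $h$. The values of $s$ sum to at most $d$, so the weights contribute at most $e^{\gamma d^2|\phi|^2}=e^{\kappa t/4}$. This proves the norm bound in (12).

### C. Solving the hierarchy

The next lemma converts a weak bound on many moments into an expansion. Its constant $C_0\geq 1$ depends only on $d$ and on upper bounds for $\|h\|_*$, $\sup(|\psi|+|\psi'|)$ and $\|(1-KM)^{-1}\|$.

**Lemma 1.** *Where $1-KM$ is invertible, there are coefficients $\Gamma^{(I)}$, independent of $N$ and holomorphic in $z$, with $\|\Gamma^{(I)}\|\le(C_0I)^I$ and the following property. Suppose that $\beta\le1/(2C_0)$, that $T\le\beta^3N$ is a positive integer, and that $m_l\le\Theta\beta^l$ for $1\le l\le T+d$. Then*
$$m_k\le(C_0k/N)^{k/2}+\Theta(C_0\beta)^T\qquad(1\le k\le T), \tag{13}$$
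$$\Big\|\Gamma_1-\sum_{I=1}^{J-1}\frac{\Gamma^{(I)}}{N^I}\Big\|\le(C_0J/N)^J+\Theta(C_0\beta)^T\qquad(1\le J\le T/3). \tag{14}$$

*Proof.* Apply $\mathcal J^{-1}$ to (12) and substitute the resulting equation into itself repeatedly. Each term is described by a path of indices starting at $k$, with an order $i$ attached to each step. Let $l$ be the current index, $I$ the sum of the orders so far, and $\Pi=l+3I$.

A step increases $\Pi$ by some $j\ge\max(1,i)$. It never decreases $l+2I$, and it increases $l$ by at most $d$. Stop a path when $l=0$ or $\Pi>T$. Its final index is then at most $T+d$.

A path is determined by its sequence of pairs $(j,i)$, so at most $4^\Pi$ paths end at a given $(l,I)$. Every index before the last is at most $\min(\Pi,T)$. For a suitable $C\ge1$, these paths together contribute at most
$$C^\Pi\Big(\frac{\min(\Pi,T)}N\Big)^Im_l.$$
Put $C_0=12C^3$. Since $T/N\le\beta^3$, the paths ending at $l\ge1$ contribute at most
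$$\Theta\sum_{\Pi>T}\Pi\,(C\beta)^\Pi\le\Theta(C_0\beta)^T.$$

The paths ending at $l=0$ have $I\ge k/2$. Those of order $I$ contribute at most $b_I=(C^3\min(3I,T)/N)^I$, and $b_{I+1}/b_I\le eC^3T/N\le1/2$. This proves (13).

Define $\Gamma^{(I)}$ as the sum over all paths from $1$ to $0$ of order $I$, without the factor $N^{-I}$. None of these paths is stopped early if $3I\le T$. The same bounds now give (14). ∎

Two a priori estimates are needed to use this lemma. Both are proved in appendix B. For real $\lambda$ and large $\Lambda$, write
$$z_0=\lambda+i\Lambda,\qquad\Delta=\{|z-z_0|\le1\}.$$

**Lemma 2.** *For $k\ge1$, $0\le\eta\le\kappa/4$ and $\operatorname{Im}z\ge-\eta$,*
$$\Big\|\Big\langle\prod_{a=1}^kY_{r_a}(\Psi_a)\Big\rangle\Big\|\le C^ke^{CN\eta^2}. \tag{15}$$
*For $z\in\Delta$, with $C$ independent of the large parameter $\Lambda$,*
$$m_k\le C^k\Big(\Lambda^{-k/4}+(k/N)^{k/(2d+4)}\Big). \tag{16}$$

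**Lemma 3.** *Fix $\lambda$ and take $\Lambda$ large enough. On $\Delta$, the operator $1-KM$ is invertible, the spectral radius of $M$ on $\ker\ell$ is less than $1/K$, and*
$$m_k\le(Ck/N)^{k/2}\qquad(k\ge1). \tag{17}$$

*Proof.* On $\Delta$, the function $w=h\psi^{K-1}$ satisfies $|w|\le e^{-(\Lambda-1)t}$ and $|w'|\le C\Lambda e^{-(\Lambda-1)t}$. Let $M_0f$ be the constant function $\int wf\,d\Phi$. Since $w(0)=1$, this is a projection of rank one, with norm bounded uniformly in $\Lambda$.

In the kernel $U-1$ of $M-M_0$, the part without Grassmann variables is bounded by $|\phi||\phi'|$. The other parts annihilate the term containing $w'$. Hence $\|M-M_0\|\le C\Lambda^{-1/2}$.

It follows that $(1-KM)^{-1}$ is bounded uniformly in $\Lambda$. Also, outside a small disc about zero, the spectrum of $M$ consists of one simple eigenvalue. This must be the eigenvalue $1$ of $\psi$, which proves the claim about $\ker\ell$.

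The constant $C_0$ is thus independent of $\Lambda$. Put $\beta=1/(2C_0)$. By (16), for $\Lambda$ large and $\alpha$ small, Lemma 1 applies with $\Theta=1$ and $T=\lfloor\alpha N\rfloor$. The inequality $e^{-u}\le(m/u)^m$, valid for $u,m>0$, gives $2^{-T}\le(Ck/N)^{k/2}$. So (13) proves (17) for $k\le T$. For $k>T$, use (15) and increase $C$. ∎

## IV. Stability of the stationary solution on the real axis

### A. Continuation of the solution

Let $C^j_b$ denote the functions on $[0,\infty)$ whose derivatives of order at most $j$ are bounded and continuous.

**Lemma 4.** *For each real $\lambda$, there is a holomorphic map $h\mapsto\psi[h]\in C_b^1$ solving (7), defined near $h_\lambda$ in $\{h\in W^{1,1}:h(0)=1\}$. For $z$ near $\lambda$ with $\operatorname{Im}z>0$, $\psi[h_z]$ is the solution defined by the tree.*

*Proof.* Let $X$ be the Banach space of complex $C^2$ functions on $[0,\infty)$ with finite norm
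$$\sup_t e^{\kappa t/2}\big(|\chi|+|\chi'|+|\chi''|\big),$$
and let $X_0$ be the subspace where $\chi(0)=0$. By (6), $\mathcal U$ is bounded from $X$ to $C_b^3$. Therefore $\mathcal F(\chi)=h_\lambda(\mathcal U\chi)^K$ is a continuous polynomial map of $X$.

Let $\mathcal P\subset X$ be the closed set of characteristic functions $\mathbb Ee^{itS}$ of real random variables. Such an $S$ has a density, and $\mathcal U\chi=\mathbb Ee^{-it/S}$. To verify the latter identity, replace $S$ by $S+i\varepsilon$, use the second formula in (6), and let $\varepsilon\to0$. Thus $\mathcal F$ preserves $\mathcal P$, where it acts as
$$S\longmapsto\lambda-V-\frac1{S_1}-\dots-\frac1{S_K},$$
with independent copies $S_i$. For $\chi\in\mathcal P$ we have $|\mathcal F\chi|\le|\hat p|$. Together with (6), this shows that $\mathcal F^2\mathcal P$ is bounded in $X$.

We claim that after three iterations the density is at least $c/(1+x^2)$, uniformly in the initial law. Write $S^{(j)}$ for the $j$th iterate.

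- For $j\ge1$ its density is at most $\|p\|_\infty$. Hence $|1/S^{(j)}|\le4\|p\|_\infty$ with probability at least $1/2$.
- Since $p>0$, the densities of $S^{(2)}$ and $S^{(3)}$ are bounded below on each compact set.
- Consequently $1/S^{(2)}$ has density at least $c/x^2$ for $|x|\ge1$. Keeping the other summands bounded transfers this tail bound to $S^{(3)}$.

This proves the claim. Adding $f\in X_0$ to a characteristic function changes its inverse Fourier transform by
$$\frac1\pi\operatorname{Re}\int_0^\infty f(t)e^{-itx}dt=O\Big(\frac{\|f\|_X}{1+x^2}\Big),$$
as two integrations by parts show. The total mass is unchanged. Hence there is a ball $\mathcal O$ about zero in the *complex* space $X_0$ such that
$$\mathcal F^3\mathcal P+\mathcal O\subset\mathcal P. \tag{18}$$

For $\operatorname{Im}z>0$, the function $\chi_z=h_z\psi^K=\mathbb Ee^{it/g}$ belongs to $\mathcal P$. Indeed, it is the characteristic function of $\operatorname{Re}(1/g)$ plus $\operatorname{Im}(1/g)$ times an independent standard Cauchy variable. Since $|\chi_z|\le|\hat p|$, the functions $\psi$ are uniformly bounded in $C_b^3$. By the Arzelà–Ascoli theorem, $\chi_z$ converges in $X$ along some sequence $z\to\lambda$. The limit $\chi_*\in\mathcal P$ is a fixed point of $\mathcal F$.

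For small $\delta>0$, eq. (18) shows that $\mathcal F^3+\delta(\mathcal F^3-\chi_*)$ maps $\mathcal P$ into a bounded subset of itself. It fixes $\chi_*$, and $\chi_*+\mathcal O\subset\mathcal P$. Cauchy's estimate for its $n$th iterate gives
$$(1+\delta)^n\,\|D\mathcal F(\chi_*)^{3n}\|_{X_0}\le C.$$
Thus $D\mathcal F(\chi_*)$ has spectral radius less than one on $X_0$.

Put $\psi_*=\mathcal U\chi_*$ and form $M$ with $h_\lambda$ and $\psi_*$. For $f\in C_b^1$ with $f(0)=0$,
$$(KM)^{n+2}f=K^2\,\mathcal U\,D\mathcal F(\chi_*)^n\big(h_\lambda\psi_*^{K-1}Mf\big).$$
The last bracket is bounded in $X_0$ by $C\|f\|_{C_b^1}$. Hence $1-KM$ is invertible on these functions $f$. The implicit function theorem gives a locally unique holomorphic solution $\psi[h]$ of (7) near $\psi_*$.

It remains to identify this solution. For $\operatorname{Im}z>0$, the root resolvent is continuous in $z$ and in the potentials, with the product topology, and is bounded by $1/\operatorname{Im}z$. By (6), (7) and dominated convergence, the tree solution is continuous in $C_b^1$ as $z$ varies. By local uniqueness, the set where it agrees with $\psi[h_z]$ is open and closed in a small upper half-disc. This set contains the tail of the chosen sequence, so it is the whole half-disc. ∎

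The last argument also identifies $\psi[h]$ with the tree solution when $p$ varies slightly in a finite-dimensional affine family of admissible densities. We will use this below.

### B. Absence of zero modes

Lemma 4 only involves functions of $\Phi\cdot\Phi$. The hierarchy requires invertibility on all of $\mathcal B$. A contraction estimate cannot be expected there, as the divergent series of [9] indicates.

**Lemma 5.** *For every admissible $p$ and every $z$ with $\operatorname{Im}z\ge0$, the operator $1-KM$ is invertible on $\mathcal B$.*

*Proof for $\operatorname{Im}z>0$.* By Lemma 3 and the analytic Fredholm theorem, the exceptional points form a discrete set. Suppose that $z_*$ is one of them. Choose $\lambda$ and $\Lambda$ as in Lemma 3, with $|z_*-z_0|<\Lambda$.

Apply the three circles theorem to $\Gamma_k$, using (17) on $\Delta$ and (15) in the upper half-plane. Near $z_*$ it gives $m_k=O_k(N^{-\omega k})$, with $0<\omega<1/3$ independent of $k$. On a small circle around $z_*$, we may apply Lemma 1 with $\Theta=1$, $\beta=N^{-\omega/2}$ and any fixed $T$. Choosing $T$ large gives
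$$m_k=O_k(N^{-k/2})$$
on the circle. By the maximum principle, the same holds at $z_*$.

At $z_*$ there is a nonzero functional $\nu$ on $\mathcal B$ with $\nu(1-KM)=0$. Since $M\psi=\psi$ and $K\ne1$, we have $\nu(\psi)=0$. Hence $\nu$ annihilates the range of (11).

Consider (12) with $k=2$ and $r_1=r_2=1$. Its right side is $N^{-1}\mathcal A^{(1)}_{20}+O(N^{-3/2})$. At $Y^*$ we have $Y_1^+-Y_1=x(\psi+U_\Phi)/N+O(N^{-2})$. Inserting this in (10) gives, as a function of the first argument,
$$\mathcal A^{(1)}_{20}=c_2\,M\big(\psi(\Psi_2)\,1+U_{\Psi_2}\big)\quad\text{modulo multiples of }\psi.$$

Apply $\nu$, multiply by $N$ and let $N\to\infty$. We find $\nu M(\psi(\Psi_2)1+U_{\Psi_2})=0$ for all $\Psi_2$. The choice $\Psi_2=0$ gives $\nu M1=0$, and therefore $\nu MU_{\Psi_2}=0$. Every $Mf$ is an integral of the functions $U_{\Psi_2}$, so $\nu M^2=0$. This contradicts $\nu=K^2\nu M^2\neq0$.

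*Proof for real $z=\lambda$.* Let $\mathcal T$ be the real vector space of entire functions $\varphi$ that are real on $\mathbb R$, bounded in horizontal strips, and satisfy $\int p\varphi=0$. For each such $\varphi$ and small real $a$, the density $p(1+a\varphi)$ is admissible.

We claim that the functions $e^{i\lambda t}\widehat{p\varphi}(t)$, with $\varphi\in\mathcal T$, are dense in the complex space
$$W_0=\{f\in W^{1,1}(0,\infty):f(0)=0\}.$$
Multiplication by $e^{i\lambda t}$ is an automorphism of $W_0$, so we may ignore that factor. It suffices to approximate $f\in C_c^\infty(0,\infty)$.

After extension by $f(-t)=\overline{f(t)}$, this is the Fourier transform of a real Schwartz function. Approximate the latter, in the Schwartz topology, by a real function with compact support. Since $p>0$, the approximation equals $p\varphi_0$ with $\varphi_0\in C_c^\infty$.

Now convolve $\varphi_0$ with a narrow Gaussian. This makes it entire and bounded in strips, and changes its Fourier transform by a small amount in $L^1$. Since $\hat p\in W^{1,1}(\mathbb R)$, it changes $\widehat{p\varphi_0}$ by a small amount in $W^{1,1}$. Subtracting a small constant restores $\int p\varphi=0$ and proves the claim.

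Suppose now that $1-KM$ is not invertible at $\lambda$. Then $1/K$ is an eigenvalue of $M$ on $\mathcal B_0$. It is isolated and of finite multiplicity, because $M^2$ is compact on that space.

By Lemma 4, $M[h]$ is a holomorphic family of operators on $\mathcal B_0$ for $h$ near $h_\lambda$ in $h_\lambda+W_0$. Let $D(h)$ be the determinant of $1-KM[h]$ on the spectral subspace of the eigenvalues near $1/K$. It is holomorphic and vanishes at $h_\lambda$. It is not identically zero, since $D(h_{\lambda+i\eta})\ne0$ for small $\eta>0$ by the first part of the proof.

Let $D_n$, with $n\ge1$, be the first nonzero homogeneous term of its Taylor series. Choose $f\in W_0$ with $D_n(f)\ne0$. By the density claim, we can choose $f_j=e^{i\lambda t}\widehat{p\varphi_j}$ with $f_1$ close to $f$ and $f_2$ close to $if$. For sufficiently good approximations, and real $(a,b)$ on a sufficiently small circle,
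$$\big|D(h_\lambda+af_1+bf_2)-(a+ib)^nD_n(f)\big|\le\tfrac12|a+ib|^n|D_n(f)|.$$
The image of this circle therefore winds $n$ times around zero.

For small $\eta>0$, the same is true of
$$(a,b)\longmapsto D\big(e^{-\eta t}(h_\lambda+af_1+bf_2)\big).$$
This function must vanish inside the circle. But its argument is the function $h_{\lambda+i\eta}$ of the admissible density $p(1+a\varphi_1+b\varphi_2)$. By the remark after Lemma 4, this contradicts the first part of the proof. ∎

## V. The expansion on the spectrum

We now prove Theorem 1. Fix a real $\lambda$ and a large $\Lambda$ as in Lemma 3. The disc $|z-z_0|\le\Lambda$ touches the real axis only at $\lambda$. By Lemmas 4 and 5, $\psi$ is holomorphic and $(1-KM)^{-1}$ is bounded on a slightly larger closed disc, of radius $\Lambda+\eta_0$ with $0<\eta_0<\kappa/4$.

Choose one constant $C_0$ for this disc. By (15), there is $B\ge1$ such that, for $0<\eta\le\eta_0$,
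$$m_k\le\Theta B^k,\qquad\Theta=e^{CN\eta^2},\qquad|z-z_0|\le\Lambda+\eta. \tag{19}$$

We enlarge $\Delta$ in $n$ steps. Each step halves the logarithmic distance to the outer circle and divides the number of controlled moments by three. With $\eta$ of order $2^{-n}$, we retain order $3^{-n}N$ moments, whereas $\ln\Theta$ is only of order $4^{-n}N$. This difference allows us to cross the real axis.

Choose $\epsilon\in(0,1)$ so small that $2C_0\sqrt{B\epsilon}\le\epsilon^{2/5}$. Next choose $0<\alpha\le\epsilon^3$ so small that $4C_0\alpha\le\epsilon^2$ and that (17) gives $m_k\le\epsilon^k$ on $\Delta$ for $k\le\alpha N$. For a large integer $n$, independent of $N$, put
$$\eta=2^{1-n}\Lambda\ln\Lambda,\qquad r_j=(\Lambda+\eta)^{1-2^{-j}},\qquad k_j=\alpha3^{-j}N.$$
For $n$ large enough we have $\eta\le\eta_0$, $r_n>\Lambda$ and $\Theta\le2^{k_n/2}$. We claim that, for $0\le j\le n$,
$$m_k\le\epsilon^k\qquad\text{whenever }|z-z_0|\le r_j\text{ and }1\le k\le k_j. \tag{20}$$

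This holds for $j=0$, since $r_0=1$. Assume it for some $j<n$. As $r_{j+1}^2=r_j(\Lambda+\eta)$, the three circles theorem and (19) give
$$m_l\le\Theta(B\epsilon)^{l/2}\qquad(|z-z_0|\le r_{j+1},\ l\le k_j).$$
Apply Lemma 1 with $\beta=\sqrt{B\epsilon}$ and $T=\lfloor k_j\rfloor-d$. For large $N$ we have $\Theta\le2^{T-1}$ and $2T/5\ge k_{j+1}$. Thus, for $1\le k\le k_{j+1}$,
$$m_k\le(\epsilon/2)^k+\tfrac12\big(2C_0\sqrt{B\epsilon}\big)^T\le\tfrac12\epsilon^k+\tfrac12\epsilon^{2T/5}\le\epsilon^k.$$
This proves (20).

On the last disc, apply (14) with $\Theta=1$, $\beta=\epsilon$ and $T=\lfloor k_n\rfloor-d$. Since $T\ge cN$, its final term is at most $2^{-T}\le(CJ/N)^J$. Define $R_I$ by extracting from $\Gamma^{(I)}$ the coefficient that gives $R^{(N)}-R_0$ in $\Gamma_1$. We obtain (3) for $J\le T/3$.

For larger $J$, the ratio $J/N$ is bounded below. Then (3) follows, after increasing $C$, from the boundedness of $R^{(N)}$ and $|R_I|\le(C_0I)^I$.

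The last disc contains $\lambda$ in its interior. As $\lambda$ and $\Lambda$ vary, these open discs cover the closed upper half-plane. The continuations agree on overlaps, because each nonempty overlap is connected and meets $\operatorname{Im}z>0$. Their union is $\Omega$, and compactness completes the proof. ∎

## VI. The loop series and the final expression for $\rho_1(\lambda)$

For $L\ge3$, let $\mathbb G_L$ be the infinite connected $d$-regular graph with exactly one cycle, of length $L$. Put independent site energies with density $p$ on it. The total change in the averaged resolvent due to the loop is
$$\delta_L(z)=\sum_{v\in\mathbb G_L}\big(\mathbb E\,G^{\mathbb G_L}_{vv}(z)-R_0(z)\big).$$

**Theorem 2.** *Let $d\ge3$ and let $p$ be admissible. For $\operatorname{Im}z>d^3$, with absolutely convergent sums,*
$$R_1(z)=\sum_{L=3}^\infty\frac{K^L}{2L}\,\delta_L(z). \tag{21}$$
*For every $z$ with $\operatorname{Im}z\ge0$,*
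$$R_1(z)=\frac12\int b(\Phi)\,\Big[\frac{K^3M^2}{1-KM}\,U_\Phi\Big](\Phi)\,d\Phi, \tag{22}$$
*where*
$$b=h\psi^{d-3}\,\frac{1-M}{1-KM}\big[(i\bar\theta\theta-R_0)\psi\big].$$
*In particular, $\rho_1(\lambda)$ is $-1/\pi$ times the imaginary part of (22) at $z=\lambda$.*

*Proof.* Expand $G_{vv}$ in closed walks. After averaging over the potentials, the walks of length $n$ contribute at most $d^n/(\operatorname{Im}z)^{n+1}$ in modulus. Their contribution has its tree value unless the ball of radius $n$ about $v$ contains a cycle.

In the pairing model, this ball is revealed by $O(d^n)$ pairings, so it contains a cycle with probability at most $Cd^{2n}/N$. Conditioning on simplicity changes this bound by a constant factor. Hence the contribution of length $n$ to $N(R^{(N)}-R_0)$ is at most $C(d^3/\operatorname{Im}z)^n$. This remains true with absolute values taken vertex by vertex.

For fixed $n$, the expected number of vertices whose ball contains more than one cycle tends to zero. The expected number of cycles of length $L$ tends to $K^L/(2L)$, and the fixed neighborhoods of these cycles converge to those in $\mathbb G_L$ [23,24]. Dominated convergence and Theorem 1 prove (21), including absolute convergence.

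Now take $z\in\Delta$, with $\Lambda$ large, and put $f=(i\bar\theta\theta-R_0)\psi$. Inserting $i\bar\theta_v\theta_v$ in the Gaussian integral (5), without sources, produces $(Q^{-1})_{vv}$. In particular $\ell(f)=0$.

Let $v\in\mathbb G_L$ be at distance $r\ge0$ from the cycle. Integrating out the trees attached to the cycle and to the path leading to $v$ gives
$$\mathbb E\,G^{\mathbb G_L}_{vv}-R_0=\int h\psi^{d-3}\,(M^rf)(\Phi)\,[M^{L-1}U_\Phi](\Phi)\,d\Phi.$$
There are $L$ such vertices for $r=0$ and $L(K-1)K^{r-1}$ for $r\ge1$. By Lemma 3, the sum over $r$ converges on $\ker\ell$. Therefore
$$\delta_L=L\int b(\Phi)\,[M^{L-1}U_\Phi](\Phi)\,d\Phi. \tag{23}$$

Since $\ell(1-M)=0$, we have $\int b\psi^2d\Phi=0$. We may thus replace $U_\Phi$ in (22) and (23) by $U_\Phi-\psi(\Phi)\psi$, which lies in $\ker\ell$. The geometric series in $L$ then converges and gives (22) on $\Delta$. By Theorem 1 and Lemmas 4 and 5, both sides are holomorphic near the closed upper half-plane, so the identity holds there too. ∎

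Without disorder one has $\delta_L=2\partial_z\ln(1-g^L)$, where $g=(z-Kg)^{-1}$. The right side of (21) becomes
$$-\frac{g'}g\sum_{L\ge3}\frac{K^Lg^L}{1-g^L},$$
which is the series of [9]. Theorem 2 shows that its summation rule remains correct with admissible disorder: the sum over lengths is replaced by $(1-KM)^{-1}$, whether or not it converges.

## VII. Final remarks

For admissible disorder, the tree solution and its loop corrections determine the average density of states of the finite graph to exponential accuracy on bounded energy intervals. Every coefficient is analytic in the energy. A mobility edge therefore produces neither a singular coefficient nor an anomalous power of $N$ in this quantity.

The assumptions on $p$ have distinct roles. Analyticity gives the a priori bound (15), while positivity is used in both parts of section IV. The uniform distribution on an interval is not covered, although its convolution with any Gaussian is. We make no claim of uniformity as the disorder strength tends to zero or the energy tends to infinity.

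Metz, Parisi and Leuzzi also raise the question of corrections to the inverse participation ratio. That quantity involves a resolvent together with its complex conjugate. The contour shifts and the stability argument used here do not apply to such products, and the present results do not address it.

## Appendix A: The order parameter as a cutting operation

Take a uniform pairing of $Nd$ half-edges, $d$ at each vertex. The probability $P_N$ that it defines a simple graph tends to $e^{(1-d^2)/4}$ [23].

Independently for $a=1,\dots,k$, choose a uniform vertex $v_a$ and a uniform ordered list of $r_a$ distinct half-edges at $v_a$. We say that these half-edges, and the edges containing them, are marked by $a$.

For $S\subset\{1,\dots,k\}$, let $\mathbf 1_S$ indicate that the $\sum_{a\in S}r_a$ marks lie on distinct edges and that deleting these edges leaves a simple graph. Let $G^S$ be the resolvent on the remaining graph. For $\operatorname{Im}z>0$,
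$$\Big\langle\prod_{a\in S}Y_{r_a}(\Psi_a)\Big\rangle=\frac{\prod_{a\in S}c_{r_a}}{P_N}\,\mathbb E[\mathbf 1_Sf_S],\qquad f_S=\exp\Big(-\frac i2\sum_{a,b\in S}G^S_{v_av_b}\Psi_a\cdot\Psi_b\Big). \tag{A1}$$

To prove this, write
$$Y_r(\Psi)=\frac1N\sum_vU(\Psi,\Phi_v)\Big(\frac1N\sum_wx_vx_w\Big)^r$$
and expand (9). Each term consists of vertices $v_a$, a simple graph, and $m=\sum_{a\in S}r_a$ additional labelled, oriented edges which complete it to a $d$-regular multigraph. Relative to $(d/N)^{Nd/2}$, its weight is $N^{-|S|}d^{-m}$. This equals $\prod_{a\in S}c_{r_a}$ times the probability of any specified choice of marks.

All edge ends at a vertex are distinguishable. Each term therefore corresponds to exactly $(d!)^N$ marked pairings, just as each simple regular graph corresponds to $(d!)^N$ pairings. Evaluating the superintegral with (5) proves (A1).

## Appendix B: The a priori bounds

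### 1. Proof of (15)

We first show that, for real $|u|\le\kappa/4$,
$$\int|p(x+iu)|\,dx\le1+Cu^2. \tag{B1}$$
Let $p^*(x)=\sup_{|\zeta-x|\le\kappa/2}|p(\zeta)|$. It is integrable by (1) and the mean value inequality. Cauchy's estimate gives $|p''(\zeta)|\le Cp^*(x)$ for $|\zeta-x|\le\kappa/4$.

Taylor's formula and positivity at the points $x\pm\frac\kappa4\sqrt{p(x)/p^*(x)}$ imply $p'(x)^2\le Cp(x)p^*(x)$. Hence
$$|p(x+iu)|\le|p(x)+iup'(x)|+Cu^2p^*(x)\le p(x)+Cu^2p^*(x),$$
which proves (B1).

By continuity, we may assume $\operatorname{Im}z>-\eta$. Fix the graph and the marks in the expansion leading to (A1), with $S=\{1,\dots,k\}$. At each vertex use
$$h(\Phi)=\int p(x-iu)\,e^{\frac i2(z+iu-x)\Phi\cdot\Phi}\,dx.$$
Take $u=\kappa$ on $W=\{v_1,\dots,v_k\}$ and $u=\eta$ elsewhere. By (1) and (B1), the resulting complex measure has total variation at most $C^ke^{CN\eta^2}$.

The matrix $Q$ in (5) now has a positive diagonal imaginary part, at least $\kappa/2$ on $W$. If $e$ is supported in $W$ and $Qv=e$, then
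$$\tfrac\kappa2\|v|_W\|^2\le\operatorname{Im}(v^*e)\le\|v|_W\|\,\|e\|.$$
Thus the block of $Q^{-1}$ on $W$ has operator norm at most $2/\kappa$.

The commuting factor on the right of (5) has modulus at most one, since $\operatorname{Im}Q^{-1}\le0$. Up to phases, its Grassmann coefficients are minors of $(Q^{-1}_{v_av_b})$. A minor vanishes if it has repeated rows or columns, and otherwise it is at most $(2/\kappa)^k$ in modulus. Since $P_N$ is bounded below, (15) follows. ∎

### 2. Proof of (16)

Expanding the centered product and using (A1) gives
$$\Gamma_k=\frac{\prod_ac_{r_a}}{P_N}\,\mathbb E\sum_S\mathbf 1_S\,f_S\prod_{a\notin S}\big(-\psi_{r_a}(\Psi_a)\big). \tag{B2}$$
For $z\in\Delta$, the sum has norm at most $C^k$, with $C$ independent of $\Lambda$. Also $\|1-\psi_r\|\le C/\Lambda$, because $\psi_r(t)$ is an average of functions $e^{-i\tilde gt}$ with $\operatorname{Im}\tilde g\le0$ and $|\tilde g|\le1/(\Lambda-1)$.

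Call a vertex defective if it meets a loop or a multiple edge. We may assume that the pairing has at most $2dk$ defective vertices, since otherwise every $\mathbf 1_S$ vanishes. Call an index $a$ *good* if $v_a$ is not defective and no other $v_b$ is equal or adjacent to it. The remaining indices are *bad*.

Reveal the vertices $v_a$ in order. Call a step a collision if its vertex is defective or lies within distance one of an earlier vertex. Each step has conditional collision probability at most $Ck/N$. The vertices chosen at the other steps are distinct, so each collision accounts for at most $d+2$ bad indices. At least $k/2$ indices are therefore bad with probability at most
$$C^k(k/N)^{k/(2d+4)}.$$
This accounts for the second term of (16).

Suppose now that at least $k/2$ indices are good, and fix which bad indices belong to $S$. The indicator $\mathbf 1_S$ does not depend on the good indices. For each good $a$, introduce a complex variable $s_a$. Replace its source $\Psi_a$ by $s_a\Psi_a$, and give its marked edges the weight $1-s_a$. This defines a function $f(s)$ in which $s_a=1$ means $a\in S$ and $s_a=0$ means $a\notin S$.

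Put $\sigma=\sqrt{\gamma\Lambda/2}$. If all $|s_a|\le\sigma$ and $\Lambda$ is large, the matrix $Q(s)=z-H(s)$ satisfies $\operatorname{Im}Q(s)\ge\Lambda/2$. Its inverse $G$ is holomorphic in $s$ and has norm at most $2/\Lambda$.

Let $e$ be the real source vector formed by the commuting variables of the bad indices in $S$. Let $e'$ be the complex source vector of the good indices. Then
$$\tfrac12\operatorname{Im}\big[(e+e')^TG(e+e')\big]\le-\frac\Lambda4\|Ge\|^2+\|Ge\|\,\|e'\|+\frac{\|e'\|^2}\Lambda\le\frac{2\|e'\|^2}\Lambda.$$
The good vertices are distinct, so the last expression is at most $\gamma\sum_{a\text{ good}}|\phi_a|^2$. The Grassmann minors are bounded by one, since $2\sigma^2/\Lambda\le1$. Thus $\|f(s)\|\le1$ throughout the polydisc.

In (B2), summation over the membership of a good index $a$ applies the operation
$$f|_{s_a=1}-\psi_{r_a}(\Psi_a)f|_{s_a=0}=\big(f|_{s_a=1}-f|_{s_a=0}\big)+\big(1-\psi_{r_a}(\Psi_a)\big)f|_{s_a=0}.$$
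By Cauchy's estimate, the first term gains a factor $1/(\sigma-1)$ in the supremum norm over the remaining variables. The second gains $C/\Lambda$, because $f|_{s_a=0}$ does not depend on $\Psi_a$.

Each good index thus contributes at most $C\Lambda^{-1/2}$. Summing over the at most $2^k$ choices for the bad indices gives $C^k\Lambda^{-k/4}$ and proves (16). ∎
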